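# Equality in the Subdifferential Sum Rule and the Regularity It Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularity is the classical sufficient condition for equality in the subdifferential sum rule. This paper proves converses. On a normed space of dimension at least two, consider a class of locally Lipschitzian functions that contains the Lipschitzian convex functions and is stable under sums and maxima. If a local subdifferential satisfying Fermat's rule and contained in Clarke's is additive on the class, then its support function is a generalized limit of difference quotients. If moreover the subdifferential is closed and the class is stable under affine substitutions, then the whole class is regular along one shift-invariant filter of scales. This determines all maximal such classes. For a single calm, lower semicontinuous, directionally Lipschitzian function, a converse is proved in dimension at least three and shown to fail in the plane.

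## 1 Introduction

The basic formula of Clarke's calculus [5] is the inclusion

$$(\star)\qquad \partial^C(f+g)(\bar x)\subset\partial^Cf(\bar x)+\partial^Cg(\bar x)$$

for locally Lipschitzian $f$ and $g$. Rockafellar [9], [10] carried it over, under a qualification condition, to the case where one of the functions is directionally Lipschitzian. Both authors obtain equality in $(\star)$, and in the formulas for maxima and compositions, when the functions are directionally regular. This motivated Bounkhel and Thibault [3] to characterize regularity of directionally Lipschitzian functions, on Gâteaux smooth Banach spaces, by closedness of the Hadamard subdifferential together with a domain condition.

Behind this work lies the question of how much regularity the equalities really require. Further sufficient conditions for equalities, for other subdifferentials, are given in [6] and [8]. In [1] equalities are obtained by replacing subsets of $X^*$ with directed sets. The closest necessary condition we know of is due to Tian and So [12], who characterize equality for a difference of two convex piecewise affine functions.

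For an isolated pair of functions, equality does not imply regularity, as $g=0$ shows. A calculus, however, is used on a class of functions that is stable under the usual operations. We show that on such a class *equality in the sum rule alone* has strong consequences, for all the standard subdifferentials at once. Let $\dim X\ge2$, and let $\mathcal C$ be a class of locally Lipschitzian functions that contains the Lipschitzian convex functions and is stable under sums and maxima.

* If a local subdifferential satisfies Fermat's rule, is contained in $\partial^C$ and is additive on $\mathcal C$, then its support function is a generalized limit of ordinary difference quotients (Theorem 4.1). If it is also closed, then its closed convex hull is $\partial^C$, and members of $\mathcal C$ are regular wherever they are directionally differentiable (Theorem 4.2).
* Suppose that $\mathcal C$ is also stable under affine substitutions. Then $(\star)$ is an equality throughout $\mathcal C$ if and only if there is one shift-invariant filter $\mathcal F$ on $\mathbb N$ such that
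$$f^0(x;h)=\lim_{n\to\mathcal F}2^n\,[f(x+2^{-n}h)-f(x)]\qquad\text{for all }f\in\mathcal C\text{ and }x,h\in X.$$
The formulas for maxima and compositions are then equalities automatically (Theorem 5.1).
* The maximal classes of this last kind correspond bijectively to the maximal shift-invariant filters. There are $2^{\mathfrak c}$ of them. Their intersection is an explicit class, strictly larger than that of the regular functions (Theorem 5.2).

No completeness, separability or smoothness of $X$ is assumed.

Section 2 fixes the definitions and recalls Rockafellar's results. Section 3 shows that an additive subdifferential depends, in each direction, only on the values of the function near that direction, and deduces the key inequality. Sections 4 and 5 prove the results above. Section 6 treats extended-real-valued functions. There we do not classify classes, but prove a converse of Rockafellar's theorem for one calm directionally Lipschitzian function and its truncations, with sharp assumptions on the dimension.

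## 2 Preliminaries

Throughout, $X$ is a real normed space with closed unit ball $\mathbb B$, and $\mathbb N=\{0,1,\dots\}$. The indicator function of a set $C$ is $\delta_C$. Let $f\colon X\to\mathbb R\cup\{+\infty\}$ be finite at $x$, and put $q_tf(x;h):=t^{-1}[f(x+th)-f(x)]$. We use the following directional derivatives:

$$f^H(x;h)=\liminf_{t\downarrow0,\ k\to h}q_tf(x;k),\qquad f^+(x;h)=\limsup_{t\downarrow0,\ k\to h}q_tf(x;k),$$

$$f^A(x;h)=\sup_{\varepsilon>0}\ \limsup_{t\downarrow0}\ \inf_{\|k-h\|<\varepsilon}q_tf(x;k),$$

$$f^\uparrow(x;h)=\sup_{\varepsilon>0}\ \limsup_{(y,\alpha)\downarrow_fx,\ t\downarrow0}\ \inf_{\|k-h\|<\varepsilon}t^{-1}[f(y+tk)-\alpha].$$

Here $(y,\alpha)\downarrow_fx$ means that $(y,\alpha)\to(x,f(x))$ with $\alpha\ge f(y)$. One has $f^H\le f^A\le f^\uparrow$ and $f^A\le f^+$. The subdifferentials $\partial^Cf(x)$ and $\partial^Hf(x)$ consist of the elements of $X^*$ majorized by $f^\uparrow(x;\cdot)$ and by $f^H(x;\cdot)$, respectively.

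If $f$ is Lipschitzian around $x$, then $f^H(x;h)$ and $f^A(x;h)=f^+(x;h)$ are the lower and upper limits of $q_tf(x;h)$ as $t\downarrow0$. In that case $f^\uparrow(x;h)$ equals $f^0(x;h):=\limsup_{y\to x,\,t\downarrow0}q_tf(y;h)$.

At the point $x$, the function $f$ is called

* *regular* (H-directionally regular in [3]) if $f^\uparrow(x;\cdot)=f^H(x;\cdot)$;
* *pseudo-regular* if $f^\uparrow(x;\cdot)=f^A(x;\cdot)$ (see [2] for the Lipschitzian case);
* *epi-differentiable* if $f^A(x;\cdot)=f^H(x;\cdot)$;
* *calm* if $f(y)\ge f(x)-\kappa\|y-x\|$ for some $\kappa$ and all $y$ near $x$.

Let $L(f;x)$ be the set of all $h$ such that

$$\limsup_{(y,\alpha)\downarrow_fx,\ t\downarrow0,\ k\to h}t^{-1}[f(y+tk)-\alpha]<+\infty.\tag{1}$$

The function $f$ is *directionally Lipschitzian* at $x$ when $L(f;x)\neq\varnothing$.

**Definition 2.1** A set $\mathcal C$ of locally Lipschitzian real functions on $X$ is an *admissible class* if it contains all Lipschitzian convex functions, and contains $f+g$ and $\max(f,g)$ whenever it contains $f$ and $g$. It is *affinely stable* if $f\circ A\in\mathcal C$ for all $f\in\mathcal C$ and all continuous affine maps $A\colon X\to X$.

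**Definition 2.2** A *subdifferential* on an admissible class $\mathcal C$ assigns to each $f\in\mathcal C$ and $x\in X$ a set $Df(x)\subset X^*$ such that

(D1) $Df(x)=Dg(x)$ if $f=g$ near $x$;

(D2) $0\in Df(x)$ if $x$ is a local minimizer of $f$;

(D3) $Df(x)\subset\partial^Cf(x)$.

Its support function is $s_Df(x;h):=\sup\{\langle x^*,h\rangle:x^*\in Df(x)\}$. We call $D$ *additive at $x$* if
$$D(f+g)(x)=Df(x)+Dg(x)\qquad\text{for all }f,g\in\mathcal C.$$
As in [3], $Df$ is *topologically closed at $x$* if $Df(x)$ contains the weak-star limit of every convergent net $x_j^*\in Df(x_j)$ with $x_j\to x$.

The proximal, Fréchet, Hadamard, Michel–Penot, limiting, approximate and Clarke subdifferentials all satisfy (D1)–(D3).

***Proposition 2.1*** (see [9], [10]) *Let $f,g\colon X\to\mathbb R\cup\{+\infty\}$ be finite at $x$.*

(i) *The function $f^\uparrow(x;\cdot)$ is lower semicontinuous (l.s.c.), convex and positively homogeneous. If it does not take the value $-\infty$, then $\partial^Cf(x)$ is nonempty and has support function $f^\uparrow(x;\cdot)$. A convex function is regular wherever it is finite.*

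(ii) *If $L(f;x)\ne\varnothing$, then $L(f;x)=\operatorname{int}\operatorname{dom}f^\uparrow(x;\cdot)$. On this set $f^\uparrow(x;\cdot)$ is continuous and equals the upper limit in* (1).

(iii) *If $L(f;x)\cap\operatorname{dom}g^\uparrow(x;\cdot)\ne\varnothing$, then $(\star)$ holds at $x$, with equality if $f$ and $g$ are regular at $x$.*

## 3 General Results

In this section $D$ is a subdifferential on an admissible class $\mathcal C$, and $D$ is additive at a point $\bar x$. After a translation we take $\bar x=0$. We write $Sf(h):=s_Df(0;h)$.

Let $K\subset X\setminus\{0\}$ be compact. Two functions *agree along $K$* if, for some $\delta>0$, they are equal at all points $tk$ with $0<t<\delta$ and $k\in K+\delta\mathbb B$. When $K=\{h\}$ we say that they agree along $h$.

Given $h\ne0$, fix $h^*\in X^*$ with $h^*(h)=1$. For $\eta>0$ put
$$w_\eta(y):=\|y-h^*(y)h\|-\eta h^*(y),\qquad\Gamma_\eta:=\{y:w_\eta(y)\le0\}.$$
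The function $w_\eta$ is Lipschitzian and sublinear, and $w_\eta(y+th)=w_\eta(y)-\eta t$. Every nonzero $y\in\Gamma_\eta$ has the form $tk$ with $t=h^*(y)>0$ and $\|k-h\|\le\eta$. Hence, for small $\eta$, two continuous functions that agree along $h$ are equal on $\Gamma_\eta$ near $0$.

**Lemma 3.1** *Let $f,g\in\mathcal C$.*

(i) *$Sf$ is finite, sublinear and Lipschitzian, and $S(f+g)=Sf+Sg$. If $g$ is convex, then $Sg=g'(0;\cdot)$.*

(ii) *$f^H(0;h)\le Sf(h)$ for all $h$.*

(iii) *If $f$ agrees with $0$ along $h\ne0$, then $Sf(h)=0$.*

**Proof** (i) Let $\kappa$ be a Lipschitz constant of $f$ near $0$. Then $f+\kappa\|\cdot\|$ has a local minimum at $0$, so (D2) and additivity give $Df(0)\ne\varnothing$. This set is bounded by (D3), and the first assertions follow. In particular $Dx^*(0)=\{x^*\}$ for $x^*\in X^*$. If $g$ is convex and $x^*\in\partial^Cg(0)$, then $0\in D(g-x^*)(0)=Dg(0)-x^*$. Thus $Dg(0)=\partial^Cg(0)$.

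(ii) We may assume that $h\ne0$ and $f(0)=0$. Let $r<f^H(0;h)$. Near $0$, the function $f-rh^*$ is nonnegative on the ray $\mathbb R_+h$ and has some Lipschitz constant $M$. Let $d$ be the distance function to that ray. By the usual exact penalization, $f-rh^*+Md$ has a local minimum at $0$. So (D2) and (i) give
$$0\le S(f-rh^*+Md)(h)=Sf(h)-r.$$

(iii) By (ii), $Sf(h)\ge0$. Choose $\eta$ so that $f=0$ on $\Gamma_\eta$ near $0$, and choose $M$ with $M\eta\ge\kappa\|h\|$. Put $u:=f+M\max(w_\eta,0)$. Move along a line in the direction $h$, inside a small ball about $0$. The function $u$ is nonincreasing as long as $w_\eta\ge0$, and it vanishes afterwards. Hence $u^0(0;h)\le0$. Since $w_\eta(h)<0$, (i) and (D3) give $Sf(h)=Su(h)\le0$. ∎

The class $\mathcal C$ need not be stable under differences, so the next lemma is not immediate from (iii).

**Lemma 3.2** *If $f,g\in\mathcal C$ agree along $h\ne0$, then $Sf(h)=Sg(h)$.*

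**Proof** We have $f(0)=g(0)$. Adding $\kappa\|\cdot\|-f(0)$ to both functions, with $\kappa$ large, we may assume that near $0$ both lie between $0$ and $2\kappa\|\cdot\|$. Choose $\eta$ so that $f=g$ on $\Gamma_{2\eta}$ near $0$.

For $y\notin\Gamma_{2\eta}$ put $a=h^*(y)$ and $b=\|y-ah\|$. Then $b>2\eta a$, which gives $w_\eta(y)=b-\eta a\ge(b+\eta|a|)/3$. Also $\|y\|\le b+|a|\,\|h\|$. Therefore, for $M$ large, $w:=Mw_\eta$ satisfies
$$w\ge2\kappa\|\cdot\|\ \text{ outside }\Gamma_{2\eta},\qquad w(h)<-2\kappa\|h\|.\tag{2}$$
The first inequality shows that $\max(f,w)=\max(g,w)$ near $0$.

Wherever $f\ge0$, and hence near $0$, one has
$$\max(f,w)+\max(f+w,0)=f+\max(f+w,2w,0).\tag{3}$$
This is checked separately for $w\le0$ and $w\ge0$. All four terms belong to $\mathcal C$. By the second inequality in (2), the last term on each side agrees with $0$ along $h$. Applying $S$ to (3), and using (D1) and Lemma 3.1, we get $S\max(f,w)(h)=Sf(h)$. The same holds for $g$, and (D1) gives the conclusion. ∎

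We now use a maximum to join two functions into one. Convexity of the support function of the joined function then compares them.

**Lemma 3.3** *If $\dim X\ge2$, then for all $f,g\in\mathcal C$ and $h\in X$,*
$$Sf(h)-Sg(h)\le\limsup_{t\downarrow0}\,[q_tf(0;h)-q_tg(0;h)].$$

**Proof** We may assume that $h\neq0$ and $f(0)=g(0)=0$. Let $r$ exceed the right-hand side, and let $\kappa$ be a Lipschitz constant of $f-g$ near $0$. Take $u$ linearly independent of $h$, and let $s>0$. Choose $\ell\in X^*$ with $\ell(h)=r$ and with $\ell(u)$ so large that
$$\ell(k)<-\kappa\|k\|\qquad\text{for }k=h-su\text{ and }k=h-2su.$$
The function $F:=\max(f,g+\ell)$ belongs to $\mathcal C$. It agrees with $g+\ell$ along $h$, and with $f$ along $h-su$ and along $h-2su$. By Lemma 3.2 and convexity of $SF$,
$$2Sf(h-su)=2SF(h-su)\le SF(h)+SF(h-2su)=Sg(h)+r+Sf(h-2su).$$
The outer expressions do not involve $\ell$. Letting $s\downarrow0$ gives $Sf(h)\le Sg(h)+r$. ∎

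## 4 Additive Subdifferentials

A *generalized limit* is a linear functional $\Lambda$ on the space $\ell^\infty$ of bounded real functions on $]0,1[$ such that
$$\liminf_{t\downarrow0}v(t)\le\Lambda(v)\le\limsup_{t\downarrow0}v(t)\qquad\text{for all }v\in\ell^\infty.$$
Our first main theorem describes all additive subdifferentials up to closed convex hull.

**Theorem 4.1** *Let $\dim X\ge2$, and let $D$ be a subdifferential on an admissible class $\mathcal C$. If $D$ is additive at $\bar x$, then for each $h\in X$ there is a generalized limit $\Lambda_h$ such that*
$$s_Df(\bar x;h)=\Lambda_h\big(t\mapsto q_tf(\bar x;h)\big)\qquad\text{for all }f\in\mathcal C.\tag{4}$$
*In particular, if $f\in\mathcal C$ is directionally differentiable at $\bar x$, then $f'(\bar x;\cdot)$ is sublinear and $\overline{\operatorname{co}}^{\,w^*}Df(\bar x)=\partial^Hf(\bar x)$.*

*Conversely, if the sets $Df(\bar x)$ are convex and weak-star closed, then a representation* (4) *for every $h$ implies additivity at $\bar x$.*

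**Proof** Fix $h$. The functions $v(t)=q_tf(\bar x;h)-q_tg(\bar x;h)$, with $f,g\in\mathcal C$, form an additive subgroup $G$ of $\ell^\infty$. Put
$$p(v):=s_Df(\bar x;h)-s_Dg(\bar x;h).$$
If $(f_1,g_1)$ gives the same $v$, then Lemma 3.3, applied in both orders to $f+g_1$ and $f_1+g$, shows that it gives the same $p(v)$. So $p$ is well defined and additive, and $p(v)\le\limsup_{t\downarrow0}v(t)$ by the same lemma.

Extend $p$ to the rational span of $G$ by $p(v/n)=p(v)/n$. The Hahn–Banach theorem, with rational scalars, gives an additive extension $\Lambda_h\colon\ell^\infty\to\mathbb R$ that is still majorized by the upper limit. Applying this bound to $-v$ gives the lower bound. In particular $|\Lambda_h(v)|\le\|v\|_\infty$, so $\Lambda_h$ is continuous and therefore linear. This proves (4). For directionally differentiable $f$ it reads $s_Df(\bar x;\cdot)=f'(\bar x;\cdot)$.

For the converse, $D(f+g)(\bar x)$ and $Df(\bar x)+Dg(\bar x)$ are nonempty weak-star compact convex sets, and by (4) they have the same support function. ∎

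Closedness now leads to regularity, as it does in [3]. Additivity replaces the smoothness assumption on the space made there.

**Theorem 4.2** *Let $\dim X\ge2$, and let $D$ be a subdifferential on an admissible class $\mathcal C$ that is additive at all points near $\bar x$. Let $f\in\mathcal C$, and suppose that $Df$ is topologically closed at $\bar x$. Then*
$$\overline{\operatorname{co}}^{\,w^*}Df(\bar x)=\partial^Cf(\bar x)$$
*and $f$ is pseudo-regular at $\bar x$. If $f$ is directionally differentiable at $\bar x$, it is regular there.*

**Proof** Fix $h$ and $r>s_Df(\bar x;h)$. By (D3) the sets $Df(y)$ are uniformly bounded for $y$ near $\bar x$. Closedness and weak-star compactness therefore give $s_Df(y;h)<r$ for all $y$ near $\bar x$. By Lemma 3.1(ii), $f^H(y;h)<r$ for these $y$. Integrating along segments parallel to $h$, we obtain $f^0(\bar x;h)\le r$. Together with Lemma 3.3 for $g=0$, this yields
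$$f^0(\bar x;h)\le s_Df(\bar x;h)\le f^+(\bar x;h)\le f^0(\bar x;h).$$
All the assertions follow. ∎

For the Clarke subdifferential, additivity at one point is enough.

**Corollary 4.1** *Let $\dim X\ge2$, and let $\partial^C$ be additive at $\bar x$ on an admissible class $\mathcal C$. For any $f_1,\dots,f_m\in\mathcal C$ and $h\in X$ there is a sequence $t_j\downarrow0$ such that*
$$q_{t_j}f_i(\bar x;h)\longrightarrow f_i^0(\bar x;h)\qquad(i=1,\dots,m).$$
*Consequently, on an admissible class of functions that are directionally differentiable at $\bar x$, equality holds in $(\star)$ for all pairs if and only if all the functions are regular at $\bar x$.*

**Proof** Let $f=\sum_if_i$. By Lemma 3.3 and additivity,
$$f^+(\bar x;h)=f^0(\bar x;h)=\sum_if_i^0(\bar x;h).$$
Take $t_j\downarrow0$ realizing this upper limit. Since $\limsup_jq_{t_j}f_i(\bar x;h)\le f_i^0(\bar x;h)$ for each $i$, each summand converges to its bound. The last assertion follows from this and Proposition 2.1(iii). ∎

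**Remark 4.1** No formula for the subdifferential of a maximum has been assumed, but stability of $\mathcal C$ under maxima cannot be omitted. On $\mathbb R^2$ let $f(x,y)=x^2\sin(1/x)$, with $f(0,y)=0$. For $n\in\mathbb N$ and Lipschitzian convex $g$,
$$(nf+g)^0(0;h)=n|h_1|+g'(0;h).$$
The upper bound is $(\star)$, and the lower bound follows by differentiating along $\mathbb R_+h$. So $(\star)$ is an equality at $0$ for all pairs of functions of the form $nf+g$. Yet $f$ is differentiable and not regular at $0$.

## 5 The Maximal Classes

An *exact class* is an affinely stable admissible class on which $\partial^C$ is additive at every point. An *invariant filter* is a proper filter $\mathcal F$ on $\mathbb N$ that contains the cofinite sets and satisfies
$$\{n\in\mathbb N:n+k\in A\}\in\mathcal F\qquad\text{for all }A\in\mathcal F\text{ and }k\in\mathbb Z.$$
Let $\mathcal R(\mathcal F)$ be the set of locally Lipschitzian $f\colon X\to\mathbb R$ such that
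$$f^0(x;h)=\lim_{n\to\mathcal F}q_{2^{-n}}f(x;h)\qquad\text{for all }x,h\in X.$$
Equivalently, $f\in\mathcal R(\mathcal F)$ when $\mathcal F$ contains all the sets
$$G(f,x,h,\varepsilon):=\{n:|q_{2^{-n}}f(x;h)-f^0(x;h)|<\varepsilon\},\qquad\varepsilon>0.$$
The following lemma explains why dyadic scales suffice.

**Lemma 5.1** *Let $f$ be Lipschitzian around $x$, let $t_j\to0^+$, and let $t_j/2\le s_j\le t_j$. If $q_{t_j}f(x;h)\to f^0(x;h)$, then $q_{s_j}f(x;h)\to f^0(x;h)$.*

**Proof** Put $c=f^0(x;h)$. There are positive $\varepsilon_j\to0$ such that $q_{t_j}f(x;h)\ge c-\varepsilon_j$ and
$$f(x+t_jh)-f(x+s_jh)\le(t_j-s_j)(c+\varepsilon_j).$$
Subtraction gives $q_{s_j}f(x;h)\ge c-4\varepsilon_j$. The upper limit of these quotients is at most $c$. ∎

In particular, the filter of cofinite sets gives exactly the everywhere regular functions.

**Proposition 5.1** *Let $\mathcal F$ be an invariant filter. Then $\mathcal R(\mathcal F)$ is an exact class containing every locally Lipschitzian function that is regular everywhere. If $f,g\in\mathcal R(\mathcal F)$ and $\Phi\colon X\to X$ is of class $C^1$, then $f\circ\Phi\in\mathcal R(\mathcal F)$ and*
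$$\begin{aligned}\partial^C\max(f,g)(x)&=\operatorname{co}\big(\partial^Cf(x)\cup\partial^Cg(x)\big)\quad\text{if }f(x)=g(x),\\ \partial^C(f\circ\Phi)(x)&=\Phi'(x)^*\,\partial^Cf(\Phi(x)).\end{aligned}\tag{5}$$

**Proof** Regular functions, and in particular convex ones, belong to $\mathcal R(\mathcal F)$ because $\mathcal F$ contains the cofinite sets. Let $u$ be $f+g$, or $\max(f,g)$ with $f(x)=g(x)$, or $f\circ\Phi$. Let $c$ be, respectively,
$$f^0(x;h)+g^0(x;h),\qquad\max\{f^0(x;h),g^0(x;h)\},\qquad f^0(\Phi(x);\Phi'(x)h).$$
The definition of $u^0$ gives $u^0(x;h)\le c$. In each case $q_{2^{-n}}u(x;h)\to c$ along $\mathcal F$, so also $c\le u^0(x;h)$. Where $f(x)\ne g(x)$, the maximum coincides locally with $f$ or $g$. Thus $u\in\mathcal R(\mathcal F)$. The equalities $u^0(x;h)=c$ are the support function forms of additivity and of (5). ∎

We come to the second main theorem. For the rest of the section, fix $e\in X$ and $e^*\in X^*$ with $e^*(e)=1$.

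**Theorem 5.1** *Let $\dim X\ge2$, and let $\mathcal C$ be an affinely stable admissible class. The following are equivalent:*

(i) *some subdifferential $D$ on $\mathcal C$ is additive at every point, with every $Df$ topologically closed at every point;*

(ii) *$\mathcal C$ is exact;*

(iii) *$\mathcal C\subset\mathcal R(\mathcal F)$ for some invariant filter $\mathcal F$.*

*When these conditions hold, so do the equalities* (5) *for all $f,g\in\mathcal C$.*

**Proof** Under (i), Theorem 4.2 gives $s_Df=f^0$ for all $f\in\mathcal C$, and (ii) follows. Under (ii), $D=\partial^C$ satisfies (i), since $f^0(\cdot;h)$ is upper semicontinuous. Proposition 5.1 shows that (iii) implies (ii) and (5).

Assume (ii), and take finitely many triples $(f_i,x_i,h_i)\in\mathcal C\times X\times X$. The functions $\varphi_i(y):=f_i(x_i+e^*(y)h_i)$ belong to $\mathcal C$, and $q_t\varphi_i(0;e)=q_tf_i(x_i;h_i)$. By Corollary 4.1 all members of $\mathcal C$ are pseudo-regular everywhere, so
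$$\varphi_i^0(0;e)=\varphi_i^+(0;e)=f_i^+(x_i;h_i)=f_i^0(x_i;h_i).$$
Apply Corollary 4.1 to the $\varphi_i$. It gives one sequence $t_j\downarrow0$ with $q_{t_j}f_i(x_i;h_i)\to f_i^0(x_i;h_i)$ for every $i$. By Lemma 5.1 we may take each $t_j$ to be a power of $1/2$.

Hence every finite intersection of sets $G(f,x,h,\varepsilon)$ with $f\in\mathcal C$ is infinite. Together with the cofinite sets, these sets generate a proper filter $\mathcal F$. For $n,n+k\in\mathbb N$,
$$n+k\in G(f,x,h,\varepsilon)\iff n\in G(f,x,2^{-k}h,2^{-k}\varepsilon).$$
So $\mathcal F$ is invariant, and $\mathcal C\subset\mathcal R(\mathcal F)$. ∎

Next we show that $\mathcal R(\mathcal F)$ determines $\mathcal F$. Let $b$ be the tent function of height $1$ supported on $[1/2,1]$, so that $\int b=1/4$. For $A\subset\mathbb N$ put
$$\varphi_A(t):=\int_0^{|t|}\Big(1-\sum_{n\in\mathbb N\setminus A}b(2^n\tau)\Big)d\tau,\qquad f_A:=\varphi_A\circ e^*,$$
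and let
$$A^{[m]}:=\{n\ge m:\{n-m,\dots,n+m\}\subset A\}.$$
An invariant filter that contains $A$ contains every $A^{[m]}$.

**Lemma 5.2** *For an invariant filter $\mathcal F$, one has $f_A\in\mathcal R(\mathcal F)$ if and only if $A\in\mathcal F$.*

**Proof** The function $\varphi_A$ is even, $1$-Lipschitzian and $C^1$ away from $0$, and $\varphi_A'(\pm2^{-n})=\pm1$. So only points $x\in\ker e^*$ need attention. There
$$f_A^0(x;h)=|e^*(h)|,\qquad q_tf_A(x;h)=t^{-1}\varphi_A(te^*(h)).$$
If $2^{-m}<\lambda<2^m$ and $n\in A^{[m]}$, then $\varphi_A'=1$ on $[2^{-n-m},2^{-n+m}]$. Hence
$$\lambda-2^{-m}\le2^n\varphi_A(2^{-n}\lambda)\le\lambda.$$
Since $m$ can be taken arbitrarily large, $A\in\mathcal F$ implies $f_A\in\mathcal R(\mathcal F)$. For the converse, $n\notin A$ gives $2^n\varphi_A(2^{-n})\le3/4$, so $G(f_A,0,e,1/4)\subset A$. ∎

A subset of $\mathbb N$ is *syndetic* if it meets every interval of $\mathbb N$ of some fixed length. Let $\mathcal F_0$ be the family of all $A$ such that every $A^{[m]}$ is syndetic. The facts about filters used in (ii) and (iii) below are classical in the language of minimal invariant subsets of $\beta\mathbb N$ (see [4], [7]). We include their short proofs.

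**Theorem 5.2** *Let $\dim X\ge2$.*

(i) *The map $\mathcal F\mapsto\mathcal R(\mathcal F)$ is a bijection from the maximal invariant filters onto the maximal exact classes. Every exact class lies in a maximal one.*

(ii) *There are exactly $2^{\mathfrak c}$ maximal exact classes.*

(iii) *Their intersection is $\mathcal R(\mathcal F_0)$. It is strictly larger than the class of everywhere regular locally Lipschitzian functions.*

(iv) *If $X=\mathbb R^d$, no maximal exact class is a Borel subset of $C(\mathbb R^d)$ with the topology of locally uniform convergence.*

**Proof** (i) By Lemma 5.2, $\mathcal R(\mathcal F)\subset\mathcal R(\mathcal G)$ if and only if $\mathcal F\subset\mathcal G$. By Theorem 5.1 and Zorn's lemma, every exact class lies in $\mathcal R(\mathcal G)$ for some maximal invariant filter $\mathcal G$. These two facts and Proposition 5.1 give (i).

(ii) For $E\subset\mathbb N$ let $B_E=\bigcup_{j\in E}\{j^2,\dots,(j+1)^2-1\}$. Let $\mathcal V$ be a free ultrafilter on $\mathbb N$. The sets $B_E^{[m]}$, with $E\in\mathcal V$ and $m\in\mathbb N$, are infinite and generate an invariant filter. Extend it to a maximal one. Distinct ultrafilters contain complementary sets, so they give distinct maximal invariant filters. There are $2^{\mathfrak c}$ free ultrafilters, and at most $2^{\mathfrak c}$ filters, on $\mathbb N$.

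For the remaining parts we use the following observation. If $\mathcal F$ is invariant and every $B^{[m]}$ meets every member of $\mathcal F$, then the sets $A\cap B^{[m]}$, with $A\in\mathcal F$, generate an invariant filter. Hence $B\in\mathcal F$ if $\mathcal F$ is maximal.

(iii) Every member of an invariant filter contains arbitrarily long intervals, so it meets every syndetic set. By the observation, $\mathcal F_0$ is contained in every maximal invariant filter.

If $A\notin\mathcal F_0$, then the complement of some $A^{[m]}$ contains arbitrarily long intervals. This complement can be adjoined to the cofinite filter, so it belongs to a maximal invariant filter. That filter does not contain $A$.

Thus $\mathcal F_0$ is the intersection of the maximal invariant filters, and $\mathcal R(\mathcal F_0)$ is the intersection of the corresponding classes. The set $A$ of nonsquares belongs to $\mathcal F_0$ and is not cofinite. By Lemma 5.2, $f_A$ belongs to $\mathcal R(\mathcal F_0)$ and is not everywhere regular.

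(iv) The map $A\mapsto f_A$ is continuous on $\{0,1\}^{\mathbb N}$. So if $\mathcal R(\mathcal F)$ is Borel, then $\mathcal F$ is Borel by Lemma 5.2. We use a theorem of Talagrand [11]: if a proper filter containing the cofinite sets has the Baire property, then there are disjoint finite sets $I_j$ such that each member of the filter meets all but finitely many $I_j$.

Pass to a subsequence for which the sets $J_j=\{n:\operatorname{dist}(n,I_j)\le j\}$ are pairwise disjoint. If $\mathcal F$ were maximal, the observation would put both $\bigcup_jJ_{2j}$ and $\bigcup_jJ_{2j+1}$ in $\mathcal F$. These two sets are disjoint, a contradiction. ∎

## 6 Directionally Lipschitzian Functions

The method of Lemma 3.3 also applies to a single extended-real-valued function. One must now identify the domain of $f^\uparrow(\bar x;\cdot)$ as well, which corresponds to the domain condition in [3]. This takes one more dimension.

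Let $\mathcal T(f,\bar x)$ consist of $f$ and its truncations $\max(f,a)$, where $a$ is continuous and affine with $a(\bar x)=f(\bar x)$.

**Theorem 6.1** *Let $f\colon X\to\mathbb R\cup\{+\infty\}$ be l.s.c., and let it be finite, calm and directionally Lipschitzian at $\bar x$. Suppose that $\dim X\ge3$, or that $\dim X\ge2$ and $f$ is Lipschitzian around $\bar x$. The following are equivalent:*

(i) *$f$ is pseudo-regular at $\bar x$;*

(ii) *$\partial^C(F+g)(\bar x)=\partial^CF(\bar x)+\partial^Cg(\bar x)$ for every $F\in\mathcal T(f,\bar x)$ and every $g$ that is regular at $\bar x$ and satisfies $L(F;\bar x)\cap\operatorname{dom}g^\uparrow(\bar x;\cdot)\neq\varnothing$;*

(iii) *the same equality holds for every $F\in\mathcal T(f,\bar x)$ and every $g=\delta_{\bar x+C}$, where $C$ is a closed convex cone with $L(F;\bar x)\cap\operatorname{int}C\ne\varnothing$.*

*If $f$ is epi-differentiable at $\bar x$, in particular if $f$ is semialgebraic on $\mathbb R^d$, these conditions are equivalent to regularity of $f$ at $\bar x$.*

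**Proof** Take $\bar x=0$ and $f(0)=0$, and omit the base point from the directional derivatives. Put $L=L(f;0)$ and $\mathcal T=\mathcal T(f,0)$, and let $f\ge-\kappa\|\cdot\|$ near $0$. Every $F\in\mathcal T$ is calm, so $\partial^CF(0)$ is nonempty and has support function $F^\uparrow$.

If $F=\max(f,\ell)$ with $\ell\in X^*$ and $\alpha\ge F(y)$, then
$$F(y+tk)-\alpha\le\max\{f(y+tk)-\alpha,\ t\ell(k)\}.$$
Therefore
$$L\subset L(F;0),\qquad F^\uparrow\le\max(f^\uparrow,\ell).\tag{6}$$

(i)⇒(ii). Since $\max(f,\ell)^A\ge\max(f^A,\ell)$, (6) shows that every $F\in\mathcal T$ is pseudo-regular at $0$. For $x^*\in\partial^CF(0)$ and $y^*\in\partial^Cg(0)$,
$$(F+g)^\uparrow\ge(F+g)^A\ge F^A+g^H\ge x^*+y^*.$$
This gives one inclusion, and Proposition 2.1(iii) gives the other. The dimension plays no role here.

(ii)⇒(iii). This holds because $\delta_C$ is convex and $\delta_C^\uparrow=\delta_C$.

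(iii)⇒(i). We first record two facts.

*Localization.* Let $F\in\mathcal T$ and $G\in\mathcal T\cup X^*$ agree along a compact convex set $K$ with $0\notin K$ and $K\cap\overline L\ne\varnothing$. Then
$$F^\uparrow=G^\uparrow\quad\text{on a neighbourhood of }K.\tag{7}$$
Indeed, for small $\rho>0$ the set $K+\rho\mathbb B$ generates a closed convex cone $C$ such that $F+\delta_C=G+\delta_C$ near $0$. The interior of $C$ meets $L$. So (iii) applies to $F$ and, if $G\in\mathcal T$, to $G$; for linear $G$ the equality is automatic. Taking support functions gives $F^\uparrow+\delta_C=G^\uparrow+\delta_C$, which proves (7).

*Translation by directions in $L$.* For $h\in X$ and $v\in L$,
$$f^+(h+v)\le f^A(h)+f^\uparrow(v).\tag{8}$$
To see this, let $r>f^A(h)$ and $\beta>f^\uparrow(v)$. By Proposition 2.1(ii) there is $\delta>0$ such that $f(y+tv')\le\alpha+t\beta$ whenever $\alpha\ge f(y)$, $\|v'-v\|<2\delta$, and $\|y\|$, $|\alpha|$ and $t>0$ are less than $\delta$. For every small $t$ there is $h_t$ with $\|h_t-h\|<\delta$ and $f(th_t)\le tr$. Taking $(y,\alpha)=(th_t,tr)$ gives $f(tk)\le t(r+\beta)$ whenever $\|k-h-v\|<\delta$. This proves (8).

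*Step 1: $f^\uparrow(h)\le f^+(h)$ for $h\in L\setminus\{0\}$.* Let $r>f^+(h)$. Take $u$ independent of $h$, and $s>0$ so small that $h-su$ and $h-2su$ lie in $L$. Choose $\ell\in X^*$ with $\ell(h)=r$ and with $\ell(k)<-\kappa\|k\|$ at these two points. Then $F=\max(f,\ell)$ agrees with $\ell$ along $h$, and with $f$ along each of the other two points. By (7) and convexity of $F^\uparrow$,
$$2f^\uparrow(h-su)\le r+f^\uparrow(h-2su).$$
Since $f^\uparrow$ is finite and continuous on $L$, letting $s\downarrow0$ gives $f^\uparrow(h)\le r$.

*Step 2: the set $U:=\{h:f^+(h)<+\infty\}$ equals $L$.* In the Lipschitzian case both sets are $X$, so let $\dim X\ge3$. The function $f^+$ is upper semicontinuous and positively homogeneous, so $U$ is an open cone. It contains $L$, and $U+L\subset U$ by (8).

Suppose that $U\ne L$. Since $L$ is open and convex, $L=\operatorname{int}\overline L$, so there is $k\in U\setminus\overline L$. Note that $k\ne0$. Choose $v,v'\in L$ such that $v,v',k$ are linearly independent. The segment $]v,k[$ contains a boundary point $h_0$ of $L$, and $]h_0,k]$ does not meet $\overline L$.

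The segment $K=[v',k]$ lies in $U$, so there is a real number $R>\sup_Kf^+$. The vectors $v',k,h_0$ are independent, so there is $\ell\in X^*$ with
$$\ell(v')=\ell(k)=R,\qquad\ell(h_0)<-\kappa\|h_0\|.$$
Put $F=\max(f,\ell)$. By compactness, $F$ agrees with $\ell$ along $K$, so $F^\uparrow(k)=R$ by (7). Also $F^\uparrow(v)<+\infty$ by (6). By convexity, $F^\uparrow$ is finite on $[v,k]$.

But $F$ agrees with $f$ along $h_0$, so (7) gives $f^\uparrow=F^\uparrow$ near $h_0$. Thus $f^\uparrow$ is finite at points of $]h_0,k]$. This contradicts $\operatorname{dom}f^\uparrow\subset\overline L$.

*Conclusion.* By the two steps, $f^\uparrow\le f^+$ on $X\setminus\{0\}$. Let $h\in X$ and $v\in L\setminus\{0\}$. For small $\varepsilon>0$, (8) gives
$$f^\uparrow(h+\varepsilon v)\le f^+(h+\varepsilon v)\le f^A(h)+\varepsilon f^\uparrow(v).$$
Lower semicontinuity yields $f^\uparrow(h)\le f^A(h)$, which proves (i).

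For epi-differentiable $f$, (i) is regularity. If $f$ is semialgebraic, then with the Euclidean norm the function $t\mapsto\inf_{\|k-h\|<\varepsilon}q_tf(0;k)$ is semialgebraic. It therefore has a limit as $t\downarrow0$, so $f$ is epi-differentiable. ∎

We finish by showing that neither bound on the dimension can be lowered in the implication (iii)⇒(i).

**Example 6.1** On $\mathbb R$ let $f(t)=-t$ for $t\le0$ and $f(t)=t^2\sin(1/t)$ for $t>0$. This function is locally Lipschitzian, and $f^A(0;1)=0<1=f^0(0;1)$.

Each $F\in\mathcal T(f,0)$ has a constant slope $a\le-1$ to the left of $0$. The cluster values of $F'$ from the right are at least $-1$. Let $c$ be the largest of them. Then
$$\partial^CF(0)=[a,c],\qquad\partial^C(F+\delta_{\mathbb R_+})(0)=\,]-\infty,c],\qquad\partial^C(F+\delta_{\mathbb R_-})(0)=[a,+\infty[.$$
So (iii) holds and (i) fails.

**Example 6.2** On $\mathbb R^2$ let $P=\{x\ge0\}$ and $Q=\{x\ge0,\ y\ge0\}$. Put $f=0$ on $Q$, $f(x,y)=x^2$ on $P\setminus Q$, and $f=+\infty$ outside $P$. This function is semialgebraic and l.s.c., and it is calm and directionally Lipschitzian at $0$. There $f^A=\delta_P$, while the jump along the positive $x$-axis gives $f^\uparrow=\delta_Q$. So (i) fails.

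We verify (iii) for $F=\max(f,\ell)$ with $\ell(x,y)=\alpha x+\beta y$. The choice $\ell=0$ gives $F=f$.

Suppose that $\alpha>0$. Take $\eta>0$ with $\eta|\beta|<\alpha/2$. Take a $C^1$ function $\chi\colon\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,-\eta]$ and to $0$ on $[\eta,+\infty[$. Let $\psi(x,y)=x^2\chi(y/x)$ for $x>0$, and $\psi=0$ otherwise. Then $\psi$ is $C^1$, and $F=\max(\psi+\delta_P,\ell)$ near $0$. The implication (i)⇒(ii), applied to the regular function $\psi+\delta_P$, gives the required equalities.

Suppose that $\alpha\le0$. Then $F(x,0)=0$ for $x\ge0$, so the jump survives. Hence $F^\uparrow=+\infty$ outside $Q$, while $F^\uparrow=F^H$ on $Q$ by (6). Let $C$ be as in (iii), so that $C$ meets $\operatorname{int}Q$. By Proposition 2.1(iii), it suffices to show that
$$(F+\delta_C)^\uparrow\ge F^\uparrow+\delta_C.$$
The left-hand side is at least $F^H+\delta_C$, so only vectors $h\in C$ with $h_1\ge0>h_2$ remain. If such an $h$ exists, then $C$ contains the positive $x$-axis by convexity. The jump at the points $(x,0)$ then gives $(F+\delta_C)^\uparrow(h)=+\infty$. So (iii) holds.

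## References

[1] R. Baier, E. Farkhi and V. Roshchina, *From quasidifferentiable to directed subdifferentiable functions: exact calculus rules.* arXiv:1507.00174.

[2] J. M. Borwein and W. B. Moors, *Essentially smooth Lipschitz functions.* J. Funct. Anal. **149**(1997), 305–351.

[3] M. Bounkhel and L. Thibault, *Subdifferential regularity of directionally Lipschitzian functions.* Canad. Math. Bull. **43**(2000), 25–36.

[4] C. Chou, *Minimal sets and ergodic measures for $\beta N\setminus N$.* Illinois J. Math. **13**(1969), 777–788.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis.* Wiley, New York, 1983.

[6] L. P. Hai, F. Lara and B. S. Mordukhovich, *Regular subgradients of marginal functions with applications to calculus and bilevel programming.* arXiv:2405.20737.

[7] N. Hindman and D. Strauss, *Algebra in the Stone–Čech Compactification.* de Gruyter, Berlin, 1998.

[8] A. Mohammadi and B. S. Mordukhovich, *Variational analysis in normed spaces with applications to constrained optimization.* arXiv:2006.00462.

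[9] R. T. Rockafellar, *Directionally Lipschitzian functions and subdifferential calculus.* Proc. London Math. Soc. **39**(1979), 331–355.

[10] ———, *Generalized directional derivatives and subgradients of nonconvex functions.* Canad. J. Math. **32**(1980), 257–280.

[11] M. Talagrand, *Compacts de fonctions mesurables et filtres non mesurables.* Studia Math. **67**(1980), 13–43.

[12] L. Tian and A. M.-C. So, *Testing approximate stationarity concepts for piecewise affine functions.* Proc. ACM–SIAM Symposium on Discrete Algorithms, 2025.
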